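\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\z}{\boldsymbol{\theta}}
\newcommand{\ran}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Gauss}{\mathcal{N}(\mathbf{0},\mathbf{I})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Shadow Descent:\\ Proving Convergence with One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Pramanik and Chandra for
Stochastic Shadow Descent (\texttt{SSD}), which trains Parametrized Quantum
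Circuits (PQCs) with noisy derivatives along Gaussian directions. The theorem can
be obtained by viewing the update as a stochastic gradient and evaluating its
second moment from the fourth moments of a Gaussian vector. We instead integrate
the scalar descent inequality by parts, once. The resulting proof is a four-line
estimate followed by a sum. It retains every constant, and the only Gaussian
moment it evaluates is a variance. Finally, we show that the range of step-sizes
cannot be enlarged, and that the originally stated iteration count must be paired
with the largest permitted step-size, since it fails for very small ones.
\end{abstract}

\section{Introduction}\label{sec:intro}
While the Parameter-Shift Rule \cite{psr} gives unbiased gradients for
Variational Quantum Algorithms \cite{vqa}, it spends two circuits on every
parameter. Simultaneous perturbation \cite{spsa} needs two circuits in all, but
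its finite differences are biased. Pramanik and Chandra \cite{ssd} combined the
advantages of the two: their Inner Product Circuits (\texttt{IPC}s) estimate a
directional derivative, or \emph{shadow} of the gradient, without bias, and their
\texttt{SSD} algorithm descends along one random shadow at a time. Their main
theorem bounds the number of iterations that \texttt{SSD} needs. Its proof was
left out of \cite{ssd} for lack of space. We give one that is self-contained and
uses fewer ingredients than the proof that can be assembled from the literature.

Section \ref{sec:setting} fixes the setting, Section \ref{sec:contributions}
lists what we prove, and Section \ref{sec:motivation} reviews the known route. Our
one tool is derived in Section \ref{sec:parts}, and the theorem is proved in
Section \ref{sec:ssd}. Section \ref{sec:examples}, which the proof does not use,
tests the limits of the statement, and Section \ref{sec:conclusions} concludes.

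\subsection{Problem-Setting and Assumptions}\label{sec:setting}
A PQC prepares a state $|\psi(\z)\rangle$ from parameters $\z\in\Rd$, and is
trained by minimizing $f(\z)=\langle\psi(\z)|\mathbf{H}|\psi(\z)\rangle$ for a
Hermitian $\mathbf{H}$. Our results apply to any $f:\Rd\to\mathbb{R}$ with the
following properties, where norms are Euclidean:
\begin{assumption}\label{as:smooth}
There are constants $f^*\in\mathbb{R}$ and $L>0$ such that $f\geq f^*$
everywhere, and $f$ is differentiable with an $L$-Lipschitz gradient.
\end{assumption}
\noindent This gives the usual descent inequality: for all $\z,\h\in\Rd$,
\begin{equation}\label{eq:descent}
f(\z+\h)-f(\z)-\ip{\nabla f(\z)}{\h}
=\int_0^1\ip{\nabla f(\z+s\h)-\nabla f(\z)}{\h}\,ds\leq\frac L2\|\h\|^2 .
\end{equation}
\begin{definition}
A random point $\z$ is $\varepsilon$-stationary when
$\E\|\nabla f(\z)\|^2\leq\varepsilon^2$.
\end{definition}

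\section{Main Contributions}\label{sec:contributions}
First, we prove the convergence bound of \cite[Theorem 1]{ssd} with the same
hypotheses, step-sizes and constants (Theorem \ref{th:ssd}). Both dimension
factors in the bound, $d+2$ for the signal and $d$ for the noise, come out of a
single integration by parts. This step is where the simplification lies. The
surrounding pattern of descending and summing is classical
\cite{Ghadimi_Lan, bcn}, as is Gaussian integration by parts \cite{stein}, and we
claim neither as new.

Next, we correct a slip in the iteration count. It is stated in \cite{ssd} for
every step-size up to a threshold $\bar\alpha$, and in that generality it is false
(Proposition \ref{prop:small}). We prove a count that holds for every
$\alpha\leq\bar\alpha$ and is exactly the stated one at $\alpha=\bar\alpha$.

\section{Motivation}\label{sec:motivation}
Write $\g=\nabla f(\z)$, let $\ran\sim\Gauss$, and let $\hat D$ be an unbiased
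estimate of $\ip{\g}{\ran}$ with variance at most $\eta^2$. The shortest route to
the theorem that we know from earlier work treats the vector $\hat D\ran$ as a
stochastic gradient, in three stages.
\begin{enumerate}
\item Show that its mean is $\g$, as for the forward gradients of Baydin et
al.\ \cite[Theorem 1]{baydin}.
\item Show that its second moment is at most $(d+2)\|\g\|^2+d\eta^2$.
\item Apply the nonconvex stochastic gradient theorem of Bottou, Curtis and
Nocedal \cite[Theorem 4.8]{bcn}, which is proved by summing \eqref{eq:descent}.
\end{enumerate}

The work specific to \texttt{SSD} is in the second stage, whose noiseless part is
well studied. Nesterov and Spokoiny \cite{Nesterov} bound it with $d+4$ in place of
$d+2$, which does not give the stated range of step-sizes. The exact value is the
trace of the matrix $\E[\ip{\g}{\ran}^2\ran\ran^\top]$, which is computed entry by
entry in \cite[Appendix A.3]{berahas}, and from Isserlis' formula for
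$\E[v_iv_jv_kv_l]$ in \cite[Lemma 4.1]{bos}. For PQCs, the closest work is that of
Coyle et al.\ \cite[Lemma 1 and Proposition 1]{coyle}, who express the second
moment through the kurtosis of the coordinates, and follow the same three stages
under an additional Polyak--\L{}ojasiewicz condition.

A folklore shortcut for the second stage rotates $\g$ onto a coordinate axis, and
then uses the rotation invariance of $\ran$, the independence of its coordinates,
and $\E[v_1^4]=3$. However, this last value is itself usually found by integrating
by parts. That suggests applying the integration by parts directly to the
expression we need to average. There is then no rotation, no separation of
diagonal and off-diagonal terms, and no fourth moment to supply. The first stage
also drops out, since only scalars are averaged.

\section{Averaging Shadows with Integration by Parts}\label{sec:parts}
The density $\varphi$ of $\ran\sim\Gauss$ satisfies
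$\partial_i\varphi=-v_i\varphi$. For any polynomial $q(\ran)$, integration by parts
therefore gives $\E[v_i^2q]=\E[\partial_i(v_iq)]=\E[q+v_i\partial_iq]$, the boundary
terms vanishing by the decay of $\varphi$. Summing over $i$, we get a case of
Stein's identity \cite{stein}:
\begin{equation}\label{eq:parts}
\E\big[\|\ran\|^2q\big]=\E\big[d\cdot q+\ip{\ran}{\nabla q}\big].
\end{equation}

\section{Stochastic Shadow Descent}\label{sec:ssd}
Algorithm \ref{alg:ssd} recalls \texttt{SSD} with a fixed step-size. As in
\cite[Assumption 3]{ssd}, the circuits enter the analysis only through the mean
and variance of their output:
\begin{assumption}\label{as:dd}
Given a query $(\z,\ran)$ and the history before it, the returned estimate
$\hat D$ has mean $\ip{\nabla f(\z)}{\ran}$ and variance at most $\eta^2$.
\end{assumption}

\begin{algorithm}[ht]
\caption{\texttt{SSD} \cite{ssd} with a fixed step-size}\label{alg:ssd}
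\begin{algorithmic}[1]
\State \textbf{Inputs:} $\z^{(0)}\in\Rd$, $\alpha>0$, and an integer $T\geq1$.
\For{$t\in[T]:=\{0,\dots,T-1\}$}
\State Draw $\ran^{(t)}\sim\Gauss$, independently of the past
\State Query $(\z^{(t)},\ran^{(t)})$ to get $\hat D^{(t)}$
\Comment{At most two \texttt{IPC}s}
\State $\z^{(t+1)}\leftarrow\z^{(t)}-\alpha\hat D^{(t)}\ran^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of \texttt{SSD}}
Let $\Delta_t=\E[f(\z^{(t)})]-f^*$ and $G_t=\E\|\nabla f(\z^{(t)})\|^2$, both of
which are nonnegative.

\begin{theorem}\label{th:ssd}
Let Assumptions \ref{as:smooth} and \ref{as:dd} hold. For all $T\geq1$ and
$0<\alpha\leq\frac1{L(d+2)}$, Algorithm \ref{alg:ssd} satisfies
\begin{equation}\label{eq:main}
\min_{t\in[T]}G_t\;\leq\;\frac1T\sum_{t\in[T]}G_t
\;\leq\;\frac{2\Delta_0}{\alpha T}+L\alpha d\eta^2 .
\end{equation}
Further, let $\varepsilon>0$ and
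$\bar\alpha=\min\big\{\frac1{L(d+2)},\frac{\varepsilon^2}{2Ld\eta^2}\big\}$, where
the second entry is $\infty$ if $\eta=0$. If $\alpha\leq\bar\alpha$ and
$T\geq4\Delta_0/(\alpha\varepsilon^2)$, then $\z^{(t)}$ is $\varepsilon$-stationary
for some $t\in[T]$. At $\alpha=\bar\alpha$, the condition on $T$ reads
\begin{equation}\label{eq:count}
T\geq\frac{4\Delta_0}{\varepsilon^2}
\max\Big\{L(d+2),\,\frac{2Ld\eta^2}{\varepsilon^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the history up to the current iterate $\z$, and put
$\g=\nabla f(\z)$ and $D=\ip{\g}{\ran}$. Then
\begin{align}
\E\big[f(\z-\alpha\hat D\ran)\big]-f(\z)
&\leq\E\Big[-\alpha D\hat D+\tfrac{L\alpha^2}2\|\ran\|^2\hat D^2\Big]
\label{eq:a}\\
&\leq\E\Big[-\alpha D^2+\tfrac{L\alpha^2}2\|\ran\|^2(D^2+\eta^2)\Big]
\label{eq:b}\\
&=\E\Big[-\alpha D^2+\tfrac{L\alpha^2}2\big((d+2)D^2+d\eta^2\big)\Big]
\label{eq:c}\\
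&\leq-\tfrac\alpha2\|\g\|^2+\tfrac{L\alpha^2}2d\eta^2 .
\label{eq:d}
\end{align}
Here, \eqref{eq:a} is \eqref{eq:descent}, and \eqref{eq:b} is Assumption
\ref{as:dd} applied with $\ran$ fixed. Line \eqref{eq:c} is \eqref{eq:parts} with
$q=D^2+\eta^2$, for which $\ip{\ran}{\nabla q}=2D^2$. Line \eqref{eq:d} uses
$L\alpha(d+2)\leq1$ and $\E[D^2]=\|\g\|^2$.

Averaging over the history gives
$\Delta_{t+1}+\frac\alpha2G_t\leq\Delta_t+\frac{L\alpha^2}2d\eta^2$. All terms are
therefore finite, by induction, and summing over $t\in[T]$ gives
\begin{equation}\label{eq:sum}
\Delta_T+\frac\alpha2\sum_{t\in[T]}G_t\leq\Delta_0+T\,\frac{L\alpha^2}2d\eta^2 .
\end{equation}
Drop $\Delta_T\geq0$ and divide by $\alpha T/2$ to get \eqref{eq:main}. Under the
further conditions on $\alpha$ and $T$, each of the two terms on the right of
\eqref{eq:main} is at most $\varepsilon^2/2$.
\end{proof}

\noindent The theorem also holds if its minimum and average are taken over
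$t=1,\dots,T$. Indeed, \eqref{eq:descent} with $\h=-\alpha\nabla f(\z)$ and
$L\alpha\leq1$ gives $f(\z)-f^*\geq\frac\alpha2\|\nabla f(\z)\|^2$. So we may
replace $\Delta_T$ by $\frac\alpha2G_T$ in \eqref{eq:sum}, and drop $G_0$ instead.

\section{Examples and Results}\label{sec:examples}
In \cite{ssd}, the count \eqref{eq:count} accompanies the condition
$\alpha\leq\bar\alpha$. We first show that no count independent of $\alpha$ can
cover that whole range, for PQC objectives or any others, unless the starting
point is already $\varepsilon$-stationary. We use exact shadows, which satisfy
Assumption \ref{as:dd} for every $\eta$.

\begin{proposition}\label{prop:small}
Let Assumption \ref{as:smooth} hold, with $\hat D=D$ and $G_0>\varepsilon^2$. For
each fixed $T$, we have $\min_{0\leq t\leq T}G_t>\varepsilon^2$ for all
sufficiently small $\alpha>0$.
\end{proposition}
\begin{proof}
A step has length at most $\alpha\|\g\|\|\ran\|^2$, so the next gradient has norm
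at least $(1-L\alpha\|\ran\|^2)\|\g\|$. For $L\alpha d<1$, averaging and iterating
gives $\E\|\nabla f(\z^{(t)})\|\geq(1-L\alpha d)^t\sqrt{G_0}$. By Jensen's
inequality, $G_t\geq(1-L\alpha d)^{2T}G_0$ for $t\leq T$, and this lower bound
tends to $G_0$ as $\alpha\to0$.
\end{proof}

Next, a quadratic example shows that, under Assumptions \ref{as:smooth} and
\ref{as:dd} alone, the proof loses nothing in the range of step-sizes or in the
constant of the noise term.

\begin{proposition}\label{prop:sharp}
Let $f(\z)=\frac L2\|\z\|^2$, and let $\hat D=D\pm\eta$ with $\eta>0$ and an
independent, uniformly random sign. If $\alpha=\frac1{L(d+2)}$, some starting point
gives $G_t=L\alpha d\eta^2$ for all $t$. If $\alpha$ is larger, then
\eqref{eq:main} fails for some starting point and all large $T$.
\end{proposition}
\begin{proof}
Here \eqref{eq:a} and \eqref{eq:b} are equalities, and $\|\nabla f\|^2=2Lf$. With
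$\beta=L\alpha(d+2)$, line \eqref{eq:c} gives
\[
G_{t+1}-G_t=L\alpha\big(L\alpha d\eta^2-(2-\beta)G_t\big).
\]
For $\beta=1$, take $G_0=L\alpha d\eta^2$, so that $G_t$ is constant. For
$1<\beta<2$, take $G_0=L\alpha d\eta^2/(2-\beta)$, so that $G_t$ is again constant.
For $\beta\geq2$, take any $G_0>L\alpha d\eta^2$, and $G_t$ increases. In the last
two cases, $\min_tG_t=G_0$ exceeds $L\alpha d\eta^2$, which is the limit of the
right side of \eqref{eq:main} as $T\to\infty$.
\end{proof}

Finally, the observable measured by an \texttt{IPC} is linear in $\ran$, so with a
fixed number of shots it is natural to allow a variance of up to
$\eta^2+\rho^2\|\ran\|^2$. The same proof covers this case. With
$q=D^2+\eta^2+\rho^2\|\ran\|^2$, Eq.\ \eqref{eq:parts} gives
$\E[\|\ran\|^2q]=(d+2)\|\g\|^2+d\big(\eta^2+(d+2)\rho^2\big)$. Hence Theorem
\ref{th:ssd} holds with $\eta^2+(d+2)\rho^2$ in place of $\eta^2$.

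\section{Conclusions}\label{sec:conclusions}
In this paper, we derived the convergence of \texttt{SSD} from the descent
inequality and one integration by parts. The argument also explains the constants:
inside a Gaussian average, $\|\ran\|^2$ multiplies a homogeneous polynomial of
degree $k$ by $d+k$, and the squared shadow has degree two while the noise bound
has degree zero. We hope that this rule will also shorten the analysis of other
optimizers for PQCs that rely on Gaussian directions.

\end{document}
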